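# Rounding Instantaneous Flows Over Time by Rounding the Demands

Claude

*Autonomous unpublished manuscript*

**Abstract**

When a network cannot meet its demands in one period, the flow must be spread over several. Can this be done with integer flows, at no loss in time or cost? Fleischer and Orlin showed that it can if transit times are zero, capacities and demands are integers, and costs are convex and linear between consecutive integers. Their main step rounds a basic stationary flow on $n$ nodes in $O(n)$ time. We give a simpler proof with the same guarantees. We list the nodes of the forest of fractional arcs in depth-first order, round the partial sums of their demands, and route the rounded demands in the forest. One telescoping sum then verifies the constraints at both arcs and nodes.

## 1 Introduction

Flows over time were introduced by Ford and Fulkerson [6]. They can be computed in a network that has one copy of each node per period, but the size of that network may be exponential in the input. When transit times are zero, fractional problems do not need it, because some optimal solution repeats one static flow in every period. The difficulty is to obtain an integral solution with an equally short description.

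Fleischer and Orlin [5] did this by rounding each arc up during one circular interval of time and down during the rest. This paper gives a simpler proof of their theorem.

### 1.1 The Model

The network has a set $V$ of $n$ nodes and a set $E$ of $m$ arcs. Arc $e$ has zero transit time, an integer capacity $u_e\ge 0$, and a convex cost function $c_e$ that is linear between consecutive integers. These data do not change over time. Node $v$ has an integer demand $\gamma_v$, negative at sources and positive at sinks, and the demands sum to zero. For a vector $x$ on the arcs, $\partial_v x$ denotes the inflow minus the outflow at $v$. For a vector $y$ on the nodes and $I\subseteq V$, we write $y_I=\sum_{v\in I}y_v$.

A *transshipment over time* with horizon $T\geq 1$ is a sequence $g(0),\dots,g(T-1)$ of arc vectors such that $0\le g(t)\le u$ and, for every node $v$ and period $p$,

$$\sum_{t=0}^{T-1}\partial_v g(t)=\gamma_v,\qquad \min\{\gamma_v,0\}\le\sum_{t=0}^{p}\partial_v g(t)\le\max\{\gamma_v,0\}+\beta_v. \tag{1}$$

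Here $\beta_v\in[0,\infty]$ is the buffer capacity of $v$. The cost of $g$ is $\sum_t\sum_e c_e(g_e(t))$. We say that $g$ *uses no buffers* if the partial sums in (1) move monotonically from $0$ to $\gamma_v$. Such a solution is feasible for every $\beta$. The problem is to find an integral transshipment over time with the least horizon and, for that horizon, the least cost.

A *stationary flow* for horizon $T$ is an arc vector $f$ with

$$0\le f\le u,\qquad \partial_v f=\gamma_v/T\quad(v\in V). \tag{2}$$

Repeating $f$ in every period gives a transshipment over time that uses no buffers. Its cost, which we also call the cost of $f$, is $T\sum_e c_e(f_e)$. Arc $e$ is *fractional* if $f_e\notin\mathbf Z$. Cycles and forests are always meant in the undirected sense. In a basic solution of (2) the fractional arcs form a forest, since they lie strictly between their bounds.

For a given $T$, one maximum flow computation with capacities $Tu$ tests (2). Doubling and bisection therefore find the least feasible $T$ with $O(\log(T+1))$ tests. Like Fleischer and Orlin, we quote the other bounds for this search from earlier work. They concern fractional flows only.

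**Theorem 1.1** (Fleischer [4], as reported in [5], using [7, 12]). *If some horizon admits a stationary flow, the least such horizon $T$ can be found with $O(\min\{m,\log(T+1)\})$ maximum flow computations. If there is only one sink, it can be found with one parametric maximum flow computation, in $O(mn\log(n^2/m))$ time.*

The minimum in [5] has a third term, also quoted from [4]. It is printed as $\log(m\Gamma U)/(1+\log(m\Gamma U)-\log(mU))$, where $\Gamma=\max_v|\gamma_v|$ and $U=\max_e u_e$. We have not verified this term and do not rely on it. Our proof accepts $T$ from any search method, so every valid bound on the search carries over unchanged.

### 1.2 Our Contribution

We give a new proof of the following result.

**Theorem 1.2** (Fleischer and Orlin [5]). *Consider a feasible instance of the model above, and let $T$ be the least horizon that admits a stationary flow. No transshipment over time has a smaller horizon. Given $T$, an integral transshipment over time with horizon $T$ can be found with one minimum convex cost flow computation, $O(m\log n)$ time for canceling cycles, and $O(n)$ time for rounding. It has minimum cost among all solutions with horizon $T$, integral or not, and it uses no buffers. The flow on each arc is either constant or takes two consecutive values, each on a circular interval of time.*

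Together with Theorem 1.1, this gives the running time for the whole problem. If there are no costs, a maximum flow replaces the minimum cost flow. If there is one sink, the total time is that of one minimum convex cost flow computation, provided the bound used for it is at least the parametric flow bound.

The substance of the theorem is the rounding step, Theorem 3.1 of [5]. The proof there first normalizes each tree of fractional arcs. It roots the tree at a leaf, replaces each arc that points toward the root by two arcs, and moves demands to new leaves. It then assigns time intervals to arcs by two recurrences, one for first children and one for siblings. Finally it proves flow conservation by counting how often the intervals at a node wrap around the horizon.

We round the demands instead, by one formula, and take the flow that meets them. Conservation then holds by construction. What remains is to show that the total demand of each tree, each subtree and each node is rounded correctly. In depth-first order all of these are sets of consecutive nodes, so one telescoping sum covers them all. The normalization, the recurrences and the wrap-around count are no longer needed, and terminals require no separate treatment.

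The routine steps of averaging (Section 2), canceling cycles (Section 3.1) and adding external traffic (Section 4) follow [5]. We include their proofs for completeness.

### 1.3 Related Work

The closest work is [5]. The reduction to a forest and the use of circular intervals are due to that paper. On its normalized trees our formula yields its schedule, up to a shift in time, so what we contribute is the derivation and the proof. Stationary flows were used earlier by Fleischer [4].

Rounding partial sums with a common shift is an old device. It is Madow's systematic sampling [10], and it is closely related to McNaughton's wrap-around rule [11]. Bartholdi, Orlin and Ratliff [1] round partial sums in cyclic staffing problems. Lebeda, Pagh and Sejer [9] use systematic sampling to round counts in a hierarchy consistently. Circular intervals on the edges of a graph also appear in the cyclic schedules of de Werra and Solot [3].

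The existence of an integral solution also follows from the decomposition theorem of Baum and Trotter [2] for totally unimodular systems. That theorem gives neither the circular intervals nor the linear running time, and we do not use it.

## 2 Minimum cost stationary flows

**Lemma 2.1.** *For every transshipment over time $g$ there is a stationary flow with the same horizon and no greater cost.*

**Proof:** The average $f=\frac1T\sum_t g(t)$ satisfies (2), and convexity gives $Tc_e(f_e)\le\sum_t c_e(g_e(t))$ for every arc $e$. ∎

A cheapest stationary flow is found by one minimum convex cost flow computation. Indeed, the substitution $x=Tf$ gives a static problem with integer capacities $Tu$, demands $\gamma$, and convex costs $Tc_e(x_e/T)$, which are again linear between consecutive integers.

## 3 From a stationary flow to an integral flow

We first arrange that the fractional arcs form a forest, and then round.

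### 3.1 Canceling cycles

Suppose that the fractional arcs of $f$ contain a cycle. As flow is pushed around it, the cost changes linearly until some arc reaches an integer value. Push up to that point, in a direction that does not increase the cost. This preserves (2), because the capacities are integers. Integral arcs are never changed, so after at most $m$ such steps the fractional arcs form a forest.

To implement this, insert the fractional arcs one at a time into a forest. Whenever a new arc closes a cycle, cancel the cycle and discard the arcs that become integral. Store with each arc its cost slope and its distance to the next integer in each direction. The dynamic trees of Sleator and Tarjan [13] support linking, cutting, finding or changing a root, and taking a minimum, taking a sum or adding a constant along a path, each in $O(\log n)$ amortized time. Each arc is inserted once and discarded at most once, at the price of $O(1)$ such operations. The total time is $O(m\log n)$. This standard procedure is also described in [8, Section 4].

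### 3.2 Rounding the demands

Regard the periods as residues modulo $T$. For integers $a$ and $b$, the *circular interval* $[a,b)$ consists of the periods $a,a+1,\dots$, stopping just before the first one congruent to $b$. It is empty if $a\equiv b \pmod T$.

Call a function $h$ on the periods a *rounding* of the number $r$ if it has average $r$, equals $\lfloor r\rfloor+1$ on a circular interval, and equals $\lfloor r\rfloor$ elsewhere. A rounding of an integer is constant. If $h$ is a rounding of $r$ and $z$ is an integer, then $z\pm h$ is a rounding of $z\pm r$. For the minus sign, note that the complement of a nonempty interval $[a,b)$ is $[b,a)$.

**Lemma 3.1.** *For all integers $a$ and $b$, the function*

$$h(t)=\left\lceil\frac{b-t}{T}\right\rceil-\left\lceil\frac{a-t}{T}\right\rceil$$

*is a rounding of $(b-a)/T$, and its circular interval is $[a,b)$.*

**Proof:** Adding $T$ to $b$ adds $1$ to both $h$ and $(b-a)/T$, so we may assume that $a\le b<a+T$. Now $h(t)$ counts the integers $q$ with $a\le t+qT<b$. This count is $1$ for the $b-a$ periods in $[a,b)$, and $0$ for the others. ∎

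Let $f$ be a stationary flow whose fractional arcs form a forest $F$. Let $d_v$ be the net inflow of $f$ at $v$ along the arcs of $F$. The other arcs contribute an integer $z_v$, so $z_v+d_v=\gamma_v/T$, and $Td_v$ is an integer. We construct $g$ in three steps.

1. **Order the nodes.** Root each tree of $(V,F)$ anywhere. Number the nodes $1,\dots,n$ in depth-first preorder, one tree after another.

2. **Round the demands.** Let $s_0=0$ and $s_v=T(d_1+\dots+d_v)$, and put
$$h_v(t)=\left\lceil\frac{s_v-t}{T}\right\rceil-\left\lceil\frac{s_{v-1}-t}{T}\right\rceil. \tag{3}$$

3. **Route them.** On $F$, let $g(t)$ be the arc vector with net inflow $h_v(t)$ at each node $v$. On all other arcs, let $g_e(t)=f_e$.

For example, let $T=4$ and $\gamma=(-3,0,5,-3,1)$. Let the arcs $(1,2)$, $(2,3)$, $(4,2)$, $(1,5)$ carry the flows $\frac12,\frac54,\frac34,\frac14$. The nodes are already in depth-first order, and $(s_0,\dots,s_5)=(0,-3,-3,2,-1,0)$. The construction gives the following values.

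| $t$ | $h_1$ | $h_2$ | $h_3$ | $h_4$ | $h_5$ | $g_{12}$ | $g_{23}$ | $g_{42}$ | $g_{15}$ |
|---|---|---|---|---|---|---|---|---|---|
| 0 | 0 | 0 | 1 | −1 | 0 | 0 | 1 | 1 | 0 |
| 1 | −1 | 0 | 2 | −1 | 0 | 1 | 2 | 1 | 0 |
| 2 | −1 | 0 | 1 | 0 | 0 | 1 | 1 | 0 | 0 |
| 3 | −1 | 0 | 1 | −1 | 1 | 0 | 1 | 1 | 1 |

As in [5], the time bound below assumes that $F$ is given and that arithmetic operations take unit time. The output is one interval for each arc of $F$.

**Theorem 3.2.** *Let $f$ be a stationary flow whose fractional arcs form a forest, for instance a basic one. Then $g$ is well defined, it can be computed in $O(n)$ time, and*

*(i) $g_e$ is a rounding of $f_e$ for every arc $e$;*

*(ii) $\partial_v g$ is a rounding of $\gamma_v/T$ for every node $v$.*

*Consequently, $g$ is an integral transshipment over time that uses no buffers and has the same cost as $f$.*

**Proof:** Call a set $I=\{i+1,\dots,j\}$ of consecutive nodes a *block*. The sum of (3) over $I$ telescopes to the function of Lemma 3.1 with $a=s_i$ and $b=s_j$. Since $(s_j-s_i)/T=d_I$, we obtain

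$$h_I\text{ is a rounding of }d_I\text{ for every block }I. \tag{4}$$

We apply (4) to three kinds of blocks.

*Trees.* If $I$ is the node set of a tree of $(V,F)$, then $d_I=0$, so $h_I(t)=0$ for all $t$. On a tree, net inflows that sum to zero are realized by a unique real arc vector. Hence Step 3 defines $g$.

*Subtrees.* The nodes below an arc $e\in F$ form a block $I$, and $e$ is the only arc of $F$ with exactly one end in $I$. Hence $f_e=\pm d_I$ and $g_e=\pm h_I$, with plus signs if $e$ enters $I$ and minus signs if it leaves. This proves (i), which is trivial outside $F$.

*Single nodes.* The function $\partial_v g=z_v+h_v$ is a rounding of $z_v+d_v=\gamma_v/T$. This proves (ii).

By (i), $g$ is integral and $0\le\lfloor f_e\rfloor\le g_e(t)\le\lceil f_e\rceil\le u_e$. Since $c_e$ is linear on $[\lfloor f_e\rfloor,\lceil f_e\rceil]$ and $g_e$ has average $f_e$, the cost is unchanged. By (ii), the numbers $\partial_v g(t)$ sum to $\gamma_v$. They are all nonnegative if $\gamma_v\ge0$, and all nonpositive if $\gamma_v\le0$. So (1) holds and no buffers are used.

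Finally, $F$ has fewer than $n$ arcs, so one depth-first search finds the numbering, the sums $s_v$, and the block $\{i+1,\dots,j\}$ below each arc in $O(n)$ time. By Lemma 3.1, the arc is rounded up on $[s_i,s_j)$ if it enters its block, and on $[s_j,s_i)$ if it leaves. ∎

**Proof of Theorem 1.2:** By Lemma 2.1, no horizon smaller than $T$ is feasible, and a cheapest stationary flow is optimal among all solutions with horizon $T$. Compute one as in Section 2, cancel its fractional cycles as in Section 3.1, and apply Theorem 3.2. Neither of the last two steps increases the cost. ∎

## 4 External traffic

Fleischer and Orlin also allow constant streams to enter and leave the network. Suppose that an integer amount $\rho_v$ is withdrawn at node $v$ in every period, where a negative amount means an arrival. Then $\partial_v g(t)-\rho_v$ replaces $\partial_v g(t)$ in (1).

For a fixed horizon $T$, the average of any solution satisfies (2) with the integer demands $\gamma+T\rho$. Compute a cheapest stationary flow for these demands, cancel its fractional cycles, and round it. By Theorem 3.2(ii), $\partial_v g$ is a rounding of $\gamma_v/T+\rho_v$, so $\partial_v g-\rho_v$ is a rounding of $\gamma_v/T$. The modified constraints therefore hold without buffers, and the cost is optimal by the argument of Lemma 2.1. Thus every feasible horizon, and in particular the least one, has an optimal solution that is integral, and once the horizon is given it is found with the same work as before.
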